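\documentclass[11pt]{article}
\usepackage{fullpage, amsmath, amsthm, amssymb}

\title{The Price of Stratification:\\ Equal-Weight Stratified Minibatches Can Overfit within One Epoch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\dist}{dist}

\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
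\newtheorem{cor}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Stratified sampling is a simple way to lower the variance of minibatch Stochastic Gradient Descent (SGD). With proportional allocation it looks harmless: every example keeps its sampling rate and its weight, and the gradient covariance can only shrink. We show that it can nevertheless cause overfitting when the strata are computed from the training set, and we determine by how much. Consider smooth convex Lipschitz losses in high dimension, a fixed step size, $n$ examples, and $T\le b$ iterations with minibatches of size $b$, where $bT\le n/\ln n$. The worst-case excess test risk of uniform sampling is $\Theta(1/T)$. With $k$ strata that may change over time, it is $1/T+kT^2/(bn)$ up to logarithmic factors. For $k=b$ it is $\Theta(1/T+T^2/n)$, and on a specially constructed loss this is attained by the optimal fixed strata of Zhao and Zhang.
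\end{abstract}

\section{Introduction}
Minibatch SGD is the usual way to train a model on parallel hardware~\cite{dekel}. Each iteration averages the gradients of $b$ examples, and the variance of this average governs how fast the training objective falls. Zhao and Zhang~\cite{zz} lower the variance by clustering the training set and drawing a prescribed number of examples from each cluster. They bound the training error of their method, SGD-ss, in terms of the variance, and they observe that the test error improves too. We ask whether their guarantee extends to the test risk. The case most favorable to a positive answer is proportional allocation. There no example is favored or reweighted, and at every parameter value the covariance is dominated by that of uniform sampling. Only the correlation between the members of a minibatch changes.

We show that this correlation is enough to overfit, long before the first epoch ends. The idea is that gradient steps on a smooth convex function can record what was drawn \emph{together}, and so leak information about examples that were never drawn. Fix the step size, and let $T\le b$ and $bT\le n/\ln n$. We prove that $k$ strata add $kT^2/(bn)$ to the worst-case risk $1/T$ of uniform sampling, up to logarithmic factors. For $k=b$ our bounds match up to constants, and the lower bound holds for every minimizer of the fixed-strata criterion of~\cite{zz}. When $b=T$ is of order $\sqrt{n/\ln n}$, uniform sampling has excess risk $O(\sqrt{\ln n/n})$, while SGD-ss can have excess risk $\Omega(1/\ln n)$. The hard losses are artificial, and their dimension is polynomial in $n$.

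Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} gives the construction and proves the bounds. Section~\ref{sec:compare} sets them beside uniform sampling, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}
Stratification comes from survey sampling~\cite{neyman,cochran}. After~\cite{zz}, related ways to exploit the geometry of a dataset were developed, including cluster-based variance reduction~\cite{ays} and determinantal minibatches~\cite{zkm}. The guarantees in these papers concern the gradient variance or the training objective.

The test risk of SGD is usually bounded through stability. For smooth convex Lipschitz losses and step size $\eta$, uniform sampling has generalization gap $O(\eta T/n)$~\cite{hrs}, and excess risk lower bounds for smooth losses are given in~\cite{ztz}. The work closest to ours is that of Nikolakakis, Karbasi and Kalogerias~\cite{nkk}. They prove that the worst-case gap is $\Theta(\eta T/n)$ for \emph{every} minibatch schedule that is independent of the data. For data-dependent sampling, London~\cite{london} gives PAC-Bayesian upper bounds. We show that, at a fixed step size, the bound of~\cite{nkk} can fail by a factor of order $T$ for a schedule that is unbiased and treats all examples equally.

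Empirical risk minimizers can overfit on convex problems~\cite{ssss,feldman,burla}. So can gradient descent~\cite{akl,ssk} and multi-pass SGD~\cite{vkl}. The latter examples use non-smooth losses, and they overfit after the algorithm has touched the entire training set. Our losses are smooth, and gradient steps are taken on a vanishing fraction of the data.

We borrow several ideas. A loss in which each example penalizes part of a code is due to Feldman~\cite{feldman}, and storing information about the sample in the iterate appears in~\cite{ssk,vkl}. Our encoding of a formula by a partition is the textbook reduction from satisfiability to list coloring. The upper bound combines sample compression~\cite{lw}, a max-information change of measure~\cite{dwork}, and one-sided concentration of Bregman divergences as in~\cite{cly}.

\section{Test Risk of Minibatch SGD with Stratified Sampling}\label{sec:main}
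\subsection{Preliminaries}
All unmarked norms are Euclidean. A function is \emph{$s$-smooth} if its gradient is $s$-Lipschitz. Let $\hub(r)=r^2/2$ for $0\le r\le1$ and $\hub(r)=r-1/2$ for $r>1$. We use four known facts. The first two are standard in convex analysis~\cite{bc}.

\begin{property}\label{p:nonexp}
If $f$ is convex and $1$-smooth and $0<\eta\le1$, then $\w\mapsto\w-\eta\nabla f(\w)$ is nonexpansive.
\end{property}

\begin{property}\label{p:moreau}
Let $M$ be convex and Lipschitz, and let $r>0$. The Moreau envelope $\tilde M(\theta)=\min_{\theta'}\{M(\theta')+\|\theta-\theta'\|^2/(2r)\}$ is convex and $(1/r)$-smooth, and $\bg=\nabla\tilde M(\theta)$ is a subgradient of $M$ at $\theta-r\bg$. In particular, $\hub(\dist(\cdot,\cK))$ is convex, $1$-smooth and $1$-Lipschitz for every nonempty closed convex set $\cK$.
\end{property}

\begin{property}[Gallager~\cite{gallager}]\label{p:code}
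There is $\delta\in(0,1/2)$ such that, for every large $N$ divisible by $6$, some binary linear code of length $N$ has distance at least $2\delta N$ and is defined by $N/2$ parity checks, with six bits in each check and each bit in three checks.
\end{property}

\begin{property}[Hajnal and Szemer\'edi~\cite{hs}]\label{p:color}
A graph of maximum degree less than $q$ has a proper $q$-coloring whose classes differ in size by at most one.
\end{property}

\subsection{Problem Setting}
The examples $z_1,\ldots,z_n$ are i.i.d., and $\x_z$ is the feature vector of $z$. In our constructions all examples have the same label, so every cluster has a single label, as required in~\cite{zz}. For $\lambda\ge0$, let
\[
\phi(\w;z)=\ell(\w;z)+\frac\lambda2\|\w\|^2,\qquad
P(\w)=\frac1n\sum_{i=1}^n\phi(\w;z_i),\qquad F(\w)=\E_z\phi(\w;z),\qquad F^*=\min F .
\]

\begin{definition}
A problem is \emph{admissible} if every $\ell(\cdot;z)$ is convex and $1$-Lipschitz, every $\phi(\cdot;z)$ is $1$-smooth, and $F$ has a minimizer of norm at most $1$.
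\end{definition}

SGD-ss starts at $\w_1=0$ and uses a step size $\eta\in(0,1]$. At step $t$ it holds a partition of $[n]$ into nonempty strata $\cC_j$ of sizes $n_j$, and positive integers $b_j$ with sum $b$. It draws a multiset $\B_{t,j}$ of $b_j$ independent uniform indices from each $\cC_j$, and sets
\[
\w_{t+1}=\w_t-\eta\sum_j\frac{n_j}{nb_j}\sum_{i\in\B_{t,j}}\nabla\phi(\w_t;z_i).
\]
We write $\B_t$ for the whole minibatch, and $\bar\w=\frac1T\sum_{t=1}^T\w_{t+1}$.

\begin{definition}
A \emph{proportional rule with $k$ strata} chooses at each step at most $k$ strata with $b_j=bn_j/n$. The choice may depend on the sample, on earlier minibatches and on independent random bits.
\end{definition}

Under a proportional rule the update is a plain average over $\B_t$, and $k=1$ is uniform sampling. By the law of total covariance, the covariance of this average is at most that of uniform sampling in the semidefinite order. Its trace $V_t$ is therefore at most $1/b$.

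When $k=b$, every $b_j$ equals $1$, and both criteria (1) and (2) of~\cite{zz} amount to minimizing
\begin{equation}\label{eq:crit}
\Phi=\sum_{j=1}^b\Phi_j,\qquad \Phi_j=\sum_{\{i,i'\}\subset\cC_j}\|\bq_i-\bq_{i'}\|^2 ,
\end{equation}
over all partitions into $b$ strata. The \emph{fixed} strategy takes $\bq_i=\x_{z_i}$ and picks a minimizer once. The \emph{dynamic} strategy takes $\bq_i=\nabla\phi(\w_t;z_i)$, and so minimizes the variance at every step. We assume that it keeps its partition for as long as that partition stays optimal. Otherwise ties are broken arbitrarily.

\subsection{Construction}\label{sec:construction}
Both lower bounds use the same loss. Some examples carry a clause, and the strata encode a codeword that satisfies all the clauses in the sample. One term of the loss records what the minibatches reveal about this codeword. Another term charges an example when the recorded codeword violates its clause.

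\paragraph{Codewords and markers.}
Let $m$ be a large multiple of $12$. A \emph{codeword} is an assignment $\bc\in\{0,1\}^m$ to $m$ Boolean variables whose first half lies in the code of Property~\ref{p:code} and whose second half is all ones. We call the variables of the second half \emph{frozen}. Distinct codewords differ in at least $\delta m$ variables. The code has dimension at least $m/4$, so there is a set $I$ of $m/4$ variables on which the codewords take all possible values.

Fix a set $\cP$ of at least $|I|^2/4$ pairs from $I$. An example is a \emph{marker} with probability $m/(100n)$. A marker carries a uniformly random one of the $4|\cP|$ two-literal clauses on these pairs. Every codeword violates exactly a quarter of these clauses.

\begin{lemma}\label{lem:markers}
With probability at least $0.96$, some codeword satisfies all the markers in the sample.
\end{lemma}
\begin{proof}
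View the markers as the edges of a multigraph on $I$. An example is a marker on a given pair with probability at most $4m/(100n|I|^2)=0.16/(n|I|)$. The expected number of cycles is thus at most $\sum_{r\ge2}0.16^r<0.04$. In a forest, each edge can be given an endpoint of its own, which we set so as to satisfy that clause. Any assignment to $I$ extends to a codeword.
\end{proof}

\paragraph{The loss.}
Suppose that $\x_z\in\R^d$, $\E\x_z=0$ and $\|\x_z\|\le1/5$. Choose an integer $L$ and $Q$ disjoint subsets of $[d]$, called \emph{channels}, each with more than $L$ elements. A \emph{cell} is an $L$-element subset of a channel. Assign to each codeword $\bc$ a set $E(\bc)$ of cells. Put $K=QT$, and take $\gamma,\kappa>0$ and $\lambda$ such that
\begin{equation}\label{eq:cond}
\gamma\kappa\sqrt{Q(L+1)}\le\tfrac1{20},\qquad \gamma\eta\kappa\sqrt K\le\tfrac12,\qquad 0\le\lambda\le\tfrac1{2T}\le\tfrac14 .
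\end{equation}
Write the parameter as $\w=\gamma(\bu,\bv,\omega)$. The \emph{register} $\bu$ lies in $\R^d$, the \emph{memory} $\bv$ has one coordinate for each cell, and the \emph{clock} $\omega$ is a scalar. For channel $j$, let $\tilde M_j$ be the Moreau envelope, with $r=4$, of
\[
M_j(\bu,\bv)=\kappa\max\Big\{0,\ \max_{e\text{ a cell of channel }j}\Big(\sum_{i\in e}|u_i|-v_e\Big)\Big\}.
\]
The \emph{score} of a codeword is the convex function
\[
\sigma_{\bc}(\w)=\max_{E\subset E(\bc),\,|E|\le K}\ \sum_{e\in E}v_e-\Big(1-\frac\delta4\Big)\sqrt K\,\omega .
\]
Let $\vartheta=\eta\kappa\delta K/50$. For a marker $z$, define
\[
\cK_z=\{\w:\ \sigma_{\bc}(\w)\le\vartheta\text{ for every codeword $\bc$ that violates }z\},\qquad
\psi_z(\w)=\tfrac14\hub(\dist(\w,\cK_z)).
\]
For all other examples let $\psi_z=0$. Finally, let $\chi:\R\to\R$ vanish on $[1,\infty)$, with derivative $-\gamma\kappa Q/\sqrt K$ on $(-\infty,1/2]$ and with the derivative interpolated linearly in between. The loss is
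\begin{equation}\label{eq:loss}
\ell(\w;z)=-\langle\x_z,\gamma\bu\rangle+\tfrac14\hub(\gamma\|\bu\|)+\gamma^2\sum_{j=1}^Q\tilde M_j(\bu,\bv)+\chi(\gamma\omega)+\psi_z(\w).
\end{equation}

This problem is admissible. The five terms are convex in $\w$, with Lipschitz constants at most $\frac15,\frac14,\frac1{20},\frac1{20},\frac14$. The second and fourth terms act on disjoint coordinates, so their sum is $\frac14$-smooth. The third term, the fifth term and the regularizer are each $\frac14$-smooth. In $F$ the first term vanishes. The second, third and fifth terms are nonnegative, and they vanish when $\bu=0$, $\bv=0$ and $\omega\ge0$. Hence $F$ has a minimizer of this form with $\gamma\omega\le1$, and
\begin{equation}\label{eq:excess}
F(\w)-F^*\ge\E_z\psi_z(\w)\qquad\text{for all }\w .
\end{equation}

\subsection{Analysis}
We start with a lemma that says when the loss~\eqref{eq:loss} causes overfitting. Fix a sample, a codeword $\bc$ that satisfies its markers, and a proportional rule that does not look at the iterates. Let $\beta=1-\eta\lambda$ and $\rho=\beta-\eta/4$. Define the \emph{ideal register} by
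\begin{equation}\label{eq:ideal}
\bu^0_1=0,\qquad \bu^0_{t+1}=\rho\,\bu^0_t+\frac{\eta}{\gamma b}\sum_{i\in\B_t}\x_{z_i}.
\end{equation}
A \emph{slot} is a pair $(j,t)\in[Q]\times[T]$, so there are $K$ slots. Suppose that the slots are divided in advance into groups of size at most $R$. Suppose also that each slot $(j,t)$ has a random \emph{target}, which is either void or a cell of channel $j$ that lies in $E(\bc)$. The slot is \emph{clean} if its target is a cell $e$, no slot of another group has this target, and
\begin{equation}\label{eq:margin}
|u^0_{t,i}|\ge|u^0_{t,i'}|+24R\kappa\qquad\text{for all $i\in e$ and all $i'\notin e$ in channel $j$.}
\end{equation}

\begin{lemma}\label{lem:record}
Assume the following.
\begin{enumerate}
\item[(a)] The targets of different groups are independent. For each $t$ and each codeword $\bc'\ne\bc$, the expected number of slots $(j,t)$ whose target is a cell outside $E(\bc')$ is at least $\delta Q/4$.
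\item[(b)] The expected number of slots that are not clean is at most $\delta K/4000$.
\item[(c)] $R(m+\ln T+3)\le\delta^2K/20000$.
\end{enumerate}
Then, with probability at least $0.85$, we have $\nabla\psi_{z_i}(\w_t)=0$ for all $i\le n$ and $t\le T$, and
\[
F(\hat\w)-F^*\ \ge\ c_1\,\frac mn\,(\gamma\eta\kappa)^2K\qquad\text{for }\hat\w\in\{\bar\w,\w_{T+1}\},
\]
where $c_1>0$ is an absolute constant.
\end{lemma}
\begin{proof}
We study the run with the same minibatches and with the terms $\psi_z$ deleted. We then show that it is the true run.

\emph{The trajectory.} By Property~\ref{p:moreau}, every entry of $\nabla\tilde M_j$ lies in $[-\kappa,\kappa]$. At step $t$ its memory part is $-\kappa\pi_{j,t}$, where $\pi_{j,t}$ is a nonnegative vector on the cells of channel $j$ with total mass at most $1$. If $\gamma\|\bu_t\|\le1$, then $\gamma\|\bu_{t+1}\|\le\rho+\eta(\frac15+\frac1{20})\le1$. So the second term of~\eqref{eq:loss} stays in its quadratic range, and
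\[
\|\bu_t-\bu_t^0\|_\infty\le\frac{\eta\kappa}{1-\rho}\le4\kappa,\qquad
\bv_{t+1}=\eta\kappa\sum_{s\le t}\beta^{t-s}\sum_j\pi_{j,s},\qquad
\sqrt K\,\omega_{t+1}=\eta\kappa K_t .
\]
Here $K_t=Q\sum_{s\le t}\beta^{t-s}$ lies in $[Qt/2,Qt]$. The last formula uses $\gamma\omega_t\le1/2$, which follows from~\eqref{eq:cond}.

\emph{Most slots write to their targets.} Call a slot \emph{exact} if it is clean and $\pi_{j,t}$ is the unit mass at its target. Let $J$ be the number of slots that are not exact, and $J_0$ the number that are not clean.

We claim that a clean slot with target $e$ is exact if $v_{t,e}\le3R\kappa$. The gradient of $\tilde M_j$ is a subgradient of $M_j$ at a point $(\bu',\bv')$ that is within $4\kappa$ of $(\bu_t,\bv_t)$ in each coordinate and has $\bv'\ge\bv_t\ge0$. At this point the margin in~\eqref{eq:margin} is still at least $24R\kappa-16\kappa\ge8R\kappa$, while $v'_e\le7R\kappa$. Hence the term of $e$ in $M_j$ is positive and strictly exceeds the term of every other cell. The claim follows.

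So if a clean slot is not exact, its target has received total $\pi$-mass greater than $3R$. At most $R$ of this came from exact slots. There are therefore at most $J/(2R)$ such cells, and each is the target of at most $R$ slots. Thus $J\le J_0+J/2$. By (b) and Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:J}
J\le2J_0\le\delta K/200 .
\end{equation}

\emph{The other codewords score low.} Fix $\bc'\ne\bc$. Let $Y_{j,s}$ indicate that the target of $(j,s)$ is a cell outside $E(\bc')$. The squared group sizes sum to at most $RK$. By (a) and Hoeffding's inequality, the bound
\[
\sum_{s\le t}\beta^{t-s}\sum_jY_{j,s}\ \ge\ \frac\delta4K_t-\frac{\delta K}{200}
\]
fails with probability at most $\exp(-\delta^2K/(20000R))$. By (c), it holds for all $\bc'\ne\bc$ and all $t\le T$ with probability at least $1-e^{-3}>0.95$. The mass of $\pi_{j,s}$ on $E(\bc')$ is at most $1-Y_{j,s}$ for an exact slot, and at most $1$ for any slot. Together with~\eqref{eq:J}, this gives
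\[
\sigma_{\bc'}(\w_{t+1})\le\eta\kappa\Big(\frac\delta4K_t-\sum_{s\le t}\beta^{t-s}\sum_jY_{j,s}+J\Big)\le\frac{\eta\kappa\delta K}{100}\le\vartheta .
\]
A codeword that violates a marker $z_i$ of the sample is different from $\bc$. Hence every iterate lies in $\cK_{z_i}$, where $\nabla\psi_{z_i}=0$. By induction on $t$, this run is the true run.

\emph{The codeword $\bc$ scores high.} Let $E\subset E(\bc)$ be the set of targets of the exact slots. Then $|E|\le K$, and $\sum_{e\in E}v_{t+1,e}\ge\eta\kappa(K_t-J)$ for every $t$. Both $K_T$ and $\frac1T\sum_tK_t$ are at least $K/4$. For either choice of $\hat\w$, we get
\[
\sigma_{\bc}(\hat\w)\ge\eta\kappa(\delta K/16-J)\ge2\vartheta .
\]
The score is $(\sqrt{2K}/\gamma)$-Lipschitz in $\w$. So $\dist(\hat\w,\cK_z)\ge\gamma\vartheta/\sqrt{2K}$ whenever $\bc$ violates $z$, and this lower bound is at most $1$ by~\eqref{eq:cond}. A fresh example is a marker violated by $\bc$ with probability $m/(400n)$. Inequality~\eqref{eq:excess} finishes the proof.
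\end{proof}

\paragraph{Optimal strata.}
We now choose features for which the minimizers of~\eqref{eq:crit} encode a codeword. For a large absolute constant $C$ and a small absolute constant $c$, assume that
\begin{equation}\label{eq:range}
b\text{ is an even divisor of }n,\qquad b,T\ge C,\qquad \eta^2T\le b\le c\eta^3n,\qquad bT\le n/\ln n .
\end{equation}
Let $\epsilon=\delta/20000$ and $m=12b\lfloor c_0T\rfloor$. The constant $c_0$ is small in terms of $\delta$, and $C$ and $c$ are chosen after it. Then $6c_0bT\le m\le12c_0bT$.

An unfrozen variable shares a parity check with at most $15$ others. By Property~\ref{p:color}, we can split the variables into $b/2$ \emph{blocks}, each with $m/b$ unfrozen and $m/b$ frozen variables, so that no parity check meets a block twice. Let $\cP$ consist of the pairs from $I$ that lie in different blocks. There are at least $|I|(|I|-m/b)/2\ge|I|^2/4$ of them. The codewords are the solutions of $17m/2$ \emph{check clauses}: $32$ for each parity check, and one for each frozen variable.

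Block $j$ has two \emph{places}, $j^+$ and $j^-$. Write $j(\alpha)$ for the block of a literal $\alpha$. Each example has one of the types in Table~\ref{tab:types}, and an independent tag that is uniform on $[n^3]$. Let $\cZ$ be the set of all pairs of a type and a tag.

\begin{table}[htb]
\centering
\caption{The types of examples. The types in one row are equally likely.}\label{tab:types}
\smallskip
\begin{tabular}{|l|l|c|l|}\hline
Kind & One type for each & Total probability & Allowed places\\\hline\hline
literal & literal $\alpha$ & $1-\epsilon$ & $j(\alpha)^+$ and $j(\alpha)^-$\\
anchor & place & $\epsilon^2$ & that place\\
check & check clause & $\epsilon^2$ & $j(\alpha)^+$ for $\alpha$ in the clause\\
marker & clause on a pair in $\cP$ & $m/(100n)$ & $j(\alpha)^+$ for $\alpha$ in the clause\\
filler & (a single type) & the remainder & all places\\\hline
\end{tabular}
\end{table}

Two examples \emph{conflict} in the following three cases:
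\begin{itemize}
\item one is the anchor of a place where the other is not allowed;
\item they are opposite literals;
\item one carries a clause, and the other is the negation of a literal of that clause.
\end{itemize}
Let $A$ be the adjacency matrix of this relation on $\cZ$. The matrix $\mathrm{Id}-A/|\cZ|$ has its eigenvalues in $[0,2]$, so it is the Gram matrix of some unit vectors $\y_z$. Let $\x_z$ be $\frac18(\be_z,\y_z)$ minus its mean, where $\be_z$ is the standard basis vector of $\R^{\cZ}$. The mean has norm at most $n^{-3/2}$, so $\|\x_z\|\le1/5$. For $z\ne z'$,
\begin{equation}\label{eq:dist}
\|\x_z-\x_{z'}\|^2=\frac1{16}+\frac{A_{zz'}}{32|\cZ|}.
\end{equation}

\begin{lemma}\label{lem:strata}
With probability at least $0.95$, every literal type occurs at least $(1-2\epsilon)n/(2m)$ times, and every minimizer of~\eqref{eq:crit} with $\bq_i=\x_{z_i}$ has the following form. All strata have size $n/b$. There is a codeword $\bc$ that satisfies all the markers in the sample, and the strata can be named after the places so that the literal examples of block $j$ lie in $j^+$ if they are true under $\bc$, and in $j^-$ if they are false.
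\end{lemma}
\begin{proof}
At a given place, the allowed anchors, checks and markers have probability at most $\epsilon^2/b$, $12\epsilon^2/b$ and $\frac{16}b\cdot\frac m{100n}\le\epsilon^2/b$, respectively. Also $n/b\ge n/m\ge\ln n/(12c_0)$. By Chernoff bounds and a union bound, the following all hold with probability at least $0.99$:
\begin{itemize}
\item the $n$ examples are distinct, and every anchor type and check type occurs;
\item the count of every literal type is within a factor $1\pm\epsilon^2$ of its mean $(1-\epsilon)n/(2m)$;
\item at each place, at most $28\epsilon^2n/b$ anchors, checks and markers of the sample are allowed.
\end{itemize}
Assume these events and the event of Lemma~\ref{lem:markers}.

We first build a partition with equal sizes and with no conflict inside a stratum. Take a codeword that satisfies the markers. Put the anchors in their places, the true literals of block $j$ in $j^+$, and the false ones in $j^-$. Put each check or marker in $j(\alpha)^+$ for some true literal $\alpha$ of its clause. This creates no conflict, because the other variables of the clause lie in other blocks. Each place now holds at most $(1-\epsilon+29\epsilon^2)n/b\le n/b$ examples. Bring it to exactly $n/b$ with fillers.

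By~\eqref{eq:dist}, $\Phi$ equals $\frac1{16}\sum_j\binom{n_j}2$ plus a positive multiple of the number of conflicts inside strata. Our partition minimizes both terms. So every minimizer has equal sizes and no conflicts.

Consider any minimizer. The $b$ anchor types conflict pairwise, so each of them occupies exactly one stratum, and we name the stratum after it. Every example then lies in an allowed place. The types $\alpha$ and $\neg\alpha$ both occur, are confined to $j(\alpha)^\pm$, and never share a stratum. So one of them lies wholly in $j(\alpha)^+$ and the other wholly in $j(\alpha)^-$. This defines an assignment $\bc$. A check or marker lies in $j(\alpha)^+$ for some literal $\alpha$ of its clause. Since $\neg\alpha$ is not there, $\alpha$ is true. Thus $\bc$ satisfies every check clause and every marker in the sample.
\end{proof}

The two lemmas together give the lower bound for the strategies of~\cite{zz}.

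\begin{thm}\label{thm:optimal}
There are absolute constants $C,c>0$ for which the following holds. Let $\eta\in(0,1]$ and $0\le\lambda\le1/(2T)$, and assume~\eqref{eq:range}. There is an admissible problem, of dimension polynomial in $n$, with
$\|\nabla\ell(\w;z)-\nabla\ell(\w;z')\|\le8\|\x_z-\x_{z'}\|$ for all examples $z,z'$, on which SGD-ss with $k=b$ and either the fixed or the dynamic strategy behaves as follows. With probability at least $3/4$, its strata all have size $n/b$ and never change, and
\[
F(\hat\w)-F^*\ \ge\ c\,\eta^6\,\frac{T^2}n\qquad\text{for }\hat\w\in\{\bar\w,\w_{T+1}\}.
\]
\end{thm}
\begin{proof}
Use the features above in the loss~\eqref{eq:loss}, with
\[
Q=b/2,\qquad L=2,\qquad R=1,\qquad \gamma=\eta/(8b),\qquad \kappa=\eta/400 .
\]
Channel $j$ consists of the coordinates $\be_z$ of the literal examples $z\in\cZ$ of block $j$. A cell is thus a pair of such examples. It belongs to $E(\bc)$ if exactly one of its two literals is true under $\bc$. Condition~\eqref{eq:cond} holds because $\eta^2T\le b$. The Lipschitz bound in $\x$ holds because gradients have norm at most $1$ and distinct feature vectors are at least $1/4$ apart.

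Condition on a sample as in Lemma~\ref{lem:strata}, and on a minimizer with codeword $\bc$, which we hold fixed. The target of $(j,t)$ is the pair drawn from $j^+$ and $j^-$ at step $t-1$ if both are literals, and is void otherwise. For $t=1$ we use an extra independent minibatch. We check the assumptions of Lemma~\ref{lem:record}. Assumption (c) holds because $K=bT/2$ and $m\le12c_0bT$.

For (a), the targets are independent. Let $\bc'\ne\bc$ differ from $\bc$ on a fraction $d_j$ of block $j$, so that $\sum_jd_j\ge\delta Q$. If the draw from $j^+$ is a literal on which they differ, and the draw from $j^-$ is a frozen literal, then both are false under $\bc'$. This has probability at least $(1-2\epsilon)^2d_j/2\ge d_j/4$.

For (b), let $W=\lceil(4/\eta)\ln(32/\eta^2)\rceil$. Then $\sum_{i\ge W}\rho^i\le\eta/8$ and $W^2=O(\eta^{-3})$. Suppose that $t\ge2$, that the target of $(j,t)$ is a cell shared with no other slot, and that no example was drawn twice from $j^\pm$ during the $W$ steps before $t$. On average over the slots, this fails with probability at most
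\[
\frac1T+4\epsilon+T\Big(\frac bn\Big)^2+\frac{W^2b}n\le5\epsilon=\frac\delta{4000}.
\]
By~\eqref{eq:ideal}, the coordinate of $\bu_t^0$ that belongs to $z$ is the sum of $\rho^{t-1-s}$ over the steps $s<t$ at which $z$ was drawn, minus a centering term between $0$ and $4bn^{-3}/\eta\le\eta/32$. The two coordinates of the target are therefore at least $1-\eta/32$. Every other coordinate of the channel has absolute value at most $\rho+\eta/8\le1-\eta/8$. The difference exceeds $24\kappa$, so the slot is clean.

Lemma~\ref{lem:record} now applies. We have $(\gamma\eta\kappa)^2K=\Omega(\eta^6T/b)$ and $m/n=\Omega(bT/n)$, and the total probability is at least $0.95\cdot0.85>3/4$. This proves the claim for the fixed strategy.

At any point where all the $\nabla\psi_{z_i}$ vanish, $\nabla\phi(\w;z_i)$ is $(-\x_{z_i},0,0)$ plus a vector that does not depend on $i$. The dynamic criterion then equals the fixed one. This is the case at $\w_1=0$ and, on the event of Lemma~\ref{lem:record}, at every later iterate. So the dynamic strategy keeps its first partition and produces the same run.
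\end{proof}

The theorem also holds if only equal-size partitions are considered, in which case the rule is proportional on every sample. Under that constraint, $\Phi$ may be replaced by the $k$-means cost $\sum_j\Phi_j/n_j$, or by the relaxed criterion $\sum_j\sqrt{\Phi_j}$ of~\cite[Eq.~(4)]{zz}. On the event of Lemma~\ref{lem:strata}, each of them is minimized exactly by the equal-size partitions without conflicts.

\paragraph{Fewer strata.}
Next we treat general $k$. Here the rule transmits the codeword by choosing the directions in which it removes the gradient noise.

\begin{thm}\label{thm:k}
Fix $\eta\in(0,1]$, and let $n$ be large in terms of $\eta$. Suppose that $b$ divides $n$, $n^{1/3}\le T\le b$, $bT\le n/\ln n$, $\ln^{10}n\le k\le b$ and $0\le\lambda\le1/(2T)$. There are an admissible problem, of dimension polynomial in $n$, and a proportional rule with $k$ strata such that, with probability at least $3/4$,
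\[
F(\hat\w)-F^*\ \ge\ \frac{kT^2}{bn\ln^{25}n}\qquad\text{for }\hat\w\in\{\bar\w,\w_{T+1}\}.
\]
\end{thm}
\begin{proof}
Set
\[
L=\lceil\log_2n\rceil,\quad h=L^6\Big\lceil\frac bk\Big\rceil,\quad Q=\Big\lfloor\frac b{2hL}\Big\rfloor,\quad R=L^3,\quad \gamma=\frac{\eta\sqrt h}{8b},\quad \kappa=L^{-6}.
\]
Then $Q\ge b/(4hL)\ge k/(8L^7)\ge L^2/8$. Let $m$ be the largest multiple of $12$ not exceeding $K/L^4$, and let $\cP$ contain all pairs from $I$. Condition~\eqref{eq:cond} holds because $2QLh\le b$ and $T\le b$. Assumption (c) of Lemma~\ref{lem:record} holds for large $n$.

\emph{The problem.} Channel $j$ has coordinates $(j,i,0)$ and $(j,i,1)$ for $i\in[L]$. For each $(j,i)$, the feature vector equals each of the four vectors $\frac18(\pm\be_{j,i,0}\pm\be_{j,i,1})$ with probability $(1-n^{-1/9})h/(2b)$. With the remaining probability it is zero, and we call the example \emph{blank}. Markers are assigned independently of the features. Fix an injection $\mu:[m]\times\{0,1\}\to\{0,1\}^L$. In channel $j$, the message $(a,y)$ corresponds to the cell $\{(j,i,\mu(a,y)_i):i\in[L]\}$. Let $E(\bc)$ consist of the cells of the messages $(a,c_a)$, for $a\in[m]$, in all channels.

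Each nonzero feature vector has expected count $\nu=(1-n^{-1/9})hn/(2b)\ge n^{1/3}$, because $b\le n^{2/3}$. With probability at least $0.95$, all these counts are within $L\sqrt\nu\le n^{-1/9}\nu$ of $\nu$, and some codeword $\bc$ satisfies the markers. Condition on such a sample. On other samples the rule samples uniformly.

\emph{The rule.} Cut time into periods of $R$ steps, of which the last may be shorter. For each period and each channel $j$, draw an independent uniform $a\in[m]$. The slots of this period and channel form a group, and their target is the cell of $(a,c_a)$. Call the coordinates of this cell \emph{loud}, and the other $L$ coordinates of the channel \emph{quiet}. For each $i$, split the examples of $(j,i)$ into two strata by the sign of their quiet coordinate. Pad each stratum with blanks to size $hn/b$, and give it $h$ draws. The count bounds show that this is possible, and that at most a fraction $2n^{-1/9}$ of the stratum is blank. Any remaining blanks form one more stratum. The rule is proportional, and it has at most $2QL+1\le k$ strata.

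\emph{The assumptions.} A target lies outside $E(\bc')$ exactly when $c'_a\ne c_a$, which gives (a).

For (b), consider the input $\xi$ that one step of~\eqref{eq:ideal} adds to one coordinate. Given the strata, it is $h^{-1/2}$ times a sum of $2h$ independent variables with values in $\{-1,0,1\}$. The count bounds give
\[
|\E\xi|\le\frac{b}{n\sqrt h}\cdot4L\sqrt\nu\le4Ln^{-1/6},
\]
and hence $\E|\xi|\le2$. In a quiet coordinate, $\xi$ has variance at most $4n^{-1/9}$, so $\E|\xi|\le n^{-1/20}$. In a loud coordinate, each summand has variance at least $1/2$. By the Berry--Esseen theorem, $\xi$ then falls in any given interval of length $4L^{-2}$ with probability $O(L^{-2}+h^{-1/2})=O(L^{-2})$.

Discard the first $L^2$ slots of every group. They are at most a fraction $2/L$ of all slots. At a remaining slot $(j,t)$, each quiet coordinate of $\bu^0_t$ has mean absolute value at most $(4/\eta)(n^{-1/20}+2\rho^{L^2})$. So all of them are at most $L^{-2}$ in absolute value, with probability $1-o(1)$. Conditioning on the messages and on $\bu^0_{t-1}$ shows that all loud coordinates are at least $2L^{-2}$ in absolute value, with probability $1-O(1/L)$. Since $24R\kappa\le L^{-2}$, this gives~\eqref{eq:margin}. Another group has the same target with probability at most $T/(Rm)\le2L/Q\le16/L$. Thus (b) holds.

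Finally, $m\ge K/(2L^4)$ and $K^2h=T^2\cdot Q\cdot Qh\ge kbT^2/(32L^8)$. The bound of Lemma~\ref{lem:record} is therefore $\Omega(\eta^4kT^2/(bnL^{24}))$, which exceeds the claimed bound for large $n$.
\end{proof}

\paragraph{An upper bound.}
No proportional rule does substantially worse than these examples. To state this, let
\[
\Lambda_k=\ln\binom{b+k-1}{k-1}\le\min\{2b,\ (k-1)\ln(b+1)\}\qquad(1\le k\le b).
\]

\begin{thm}\label{thm:upper}
Let $\eta\in(0,1]$, $n\ge8$ and $bT\le n/\ln n$. For every admissible problem and every proportional rule with $k$ strata,
\[
\E F(\bar\w)-F^*\le\frac1T\sum_{t=1}^T\E F(\w_{t+1})-F^*\le C'\Big(\frac1{\eta T}+\frac\eta b\Big)+\frac{32\eta^2T^2\Lambda_k}{bn},
\]
where $C'$ is an absolute constant.
\end{thm}
\begin{proof}
\emph{Training error.} Lemma~1 of~\cite{zz}, with zero strong convexity, gives
\[
\E[P(\w_{t+1})-P(\w^\circ)]\le\frac1{2\eta}\E\big[\|\w_t-\w^\circ\|^2-\|\w_{t+1}-\w^\circ\|^2\big]+\eta\,\E V_t .
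\]
It is stated there for the minimizer of $P$, but its proof applies to every fixed point $\w^\circ$. Take a minimizer of $F$ with norm at most $1$, and sum over $t$. Apply the same inequality to gradient descent on $F$, with deterministic iterates $\tilde\w_1=0,\tilde\w_2,\ldots$. We obtain
\begin{equation}\label{eq:train}
\frac1T\sum_{t=1}^T\E P(\w_{t+1})-F^*\le\frac1{2\eta T}+\frac\eta b,\qquad
\sum_{s=1}^t\big(F(\tilde\w_{s+1})-F^*\big)\le\frac1{2\eta}.
\end{equation}
By Property~\ref{p:nonexp}, $\|\nabla F(\tilde\w_s)\|$ is nonincreasing, and step $s$ lowers $F$ by at least $\frac\eta2\|\nabla F(\tilde\w_s)\|^2$. So the $s$-th term of the second sum is at least $\frac\eta2(t+1-s)\|\nabla F(\tilde\w_{t+1})\|^2$. Hence
\begin{equation}\label{eq:grad}
\|\nabla F(\tilde\w_{t+1})\|\le\frac{\sqrt2}{\eta t}.
\end{equation}

\emph{Distance between the trajectories.} Let $\Delta_t=\w_{t+1}-\tilde\w_{t+1}$, and let $\w'_t$ be the iterates of gradient descent on $P$. Unbiasedness and Property~\ref{p:nonexp} give $\E\|\w_{t+1}-\w'_{t+1}\|^2\le\eta^2t/b$. The same property gives
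$\|\w'_{t+1}-\tilde\w_{t+1}\|\le\eta\sum_{s\le t}\|\nabla P(\tilde\w_s)-\nabla F(\tilde\w_s)\|$,
and the right side has second moment at most $\eta^2t^2/n\le\eta^2t/b$. Therefore
\begin{equation}\label{eq:delta}
\E\|\Delta_t\|^2\le4\eta^2t/b .
\end{equation}
Since $\ell$ is $1$-Lipschitz, we also have $\|\Delta_t\|\le2\eta t$ surely.

\emph{Change of measure.} List each minibatch in random order. Given the strata, it is then a uniform element of $[n]^b$ conditioned to have $b_j$ entries in each $\cC_j$. The vector $(b_j)$ is the mean of the corresponding multinomial distribution, and hence its most likely value~\cite[Section~11.1]{ct}. There are at most $e^{\Lambda_k}$ possible values, so the conditioning event has probability at least $e^{-\Lambda_k}$. Consequently, any event determined by the sample and the drawn indices is at most $e^{T\Lambda_k}$ times as likely under the rule as under uniform sampling.

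Fix $t$, and define
\[
D(z)=\phi(\w_{t+1};z)-\phi(\tilde\w_{t+1};z)-\langle\nabla\phi(\tilde\w_{t+1};z),\Delta_t\rangle\ \in\ [0,\|\Delta_t\|^2/2].
\]
Let $D_F=\E_zD(z)$ and $D_P=\frac1n\sum_iD(z_i)$. Under uniform sampling, condition on the drawn indices and on the examples at those indices. This fixes the function $D$, and it leaves at least $n/2$ examples that are still i.i.d. If $D_F>4D_P$, the average of $D$ over them is below $D_F/2$. The multiplicative Chernoff bound then gives
\[
\Pr\nolimits_{\rm uniform}\Big[D_F>4D_P+\frac{8x\|\Delta_t\|^2}n\Big]\le e^{-x}\qquad(x>0).
\]
Take $x=T\Lambda_k+3\ln n$. Under the rule, this event has probability at most $n^{-3}$, and on it $D_F\le2\eta^2T^2$. Using~\eqref{eq:delta} and $T\ln n\le n$, we get
\begin{equation}\label{eq:breg}
\E D_F\le4\,\E D_P+\frac{32\eta^2T^2\Lambda_k}{bn}+\frac{98\eta}b .
\end{equation}

\emph{Combining the bounds.} Since $\E P(\tilde\w_{t+1})=F(\tilde\w_{t+1})\ge F^*$, we have
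\begin{align*}
\E F(\w_{t+1})&=F(\tilde\w_{t+1})+\E\langle\nabla F(\tilde\w_{t+1}),\Delta_t\rangle+\E D_F,\\
\E D_P&\le\E P(\w_{t+1})-F^*-\E\langle\nabla P(\tilde\w_{t+1}),\Delta_t\rangle .
\end{align*}
By~\eqref{eq:grad}, \eqref{eq:delta} and the Cauchy--Schwarz inequality, each of the two expected inner products has absolute value at most
\[
\Big(\frac{\sqrt2}{\eta t}+\frac1{\sqrt n}\Big)\,2\eta\sqrt{\frac tb}\le\frac3{\sqrt{bt}}+\frac{2\eta}b .
\]
The average of $3/\sqrt{bt}$ over $t\le T$ is at most $6/\sqrt{bT}\le3/(\eta T)+3\eta/b$. Now substitute~\eqref{eq:breg}, average over $t$, and apply~\eqref{eq:train}. The first inequality of the theorem is convexity.
\end{proof}

For $k=1$ the last term is zero, and we recover the familiar rate of uniform minibatch SGD. For $k=b$ it is at most $64\eta^2T^2/n$.

\section{Comparison with Uniform Sampling}\label{sec:compare}
Let $\cE_k$ be the supremum of $\E F(\bar\w)-F^*$ over all admissible problems and all proportional rules with $k$ strata.

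\begin{cor}\label{cor}
Fix $\eta\in(0,1]$, and let $n$ be large in terms of $\eta$. Suppose that $b$ is an even divisor of $n$, $T\le b$ and $bT\le n/\ln n$. Then, with constants that depend only on $\eta$,
\[
\cE_1=\Theta\Big(\frac1T\Big),\qquad \cE_b=\Theta\Big(\frac1T+\frac{T^2}n\Big),
\]
and, for all $1\le k\le b$,
\[
\Omega\Big(\frac1T+\frac{kT^2}{bn\ln^{25}n}\Big)\ \le\ \cE_k\ \le\ O\Big(\frac1T+\frac{kT^2\ln n}{bn}\Big).
\]
\end{cor}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the scalar loss $\hub(|w-1|)/(4T)$ with $\lambda=0$, every iterate is at most $1/4$, so $\cE_k=\Omega(1/T)$. If $T<n^{1/3}$, this term dominates all the others. It also dominates the last lower bound if $k<\ln^{10}n$, because $T^2/(bn)\le1/T$. The remaining cases follow from Theorem~\ref{thm:optimal}, in its equal-size form, and from Theorem~\ref{thm:k}.
\end{proof}

By~\eqref{eq:train}, the expected training objective is at most $F^*+O(1/T)$ under every one of these rules. The additional risk is therefore a generalization gap, and it cannot be seen in the training bound. With $k=b$, the worst-case test risk stops improving when $T$ is of order $n^{1/3}$, and then grows quadratically. When $b=T$ is of order $\sqrt{n/\ln n}$, the corollary gives $\cE_k=k/\sqrt n$ up to logarithmic factors. At this minibatch size, $k$ strata multiply the worst-case risk by about $k$.

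\section{Conclusion}\label{sec:conclusion}
The convergence guarantees of SGD-ss do not carry over to the test risk, even when its strata are optimal, fixed and of equal size. For a fixed step size, $T\le b$ and $bT\le n/\ln n$, we determined the worst-case cost of proportional stratification up to constants for $k=b$, and up to logarithmic factors for every $k$.

Several cases remain open. Our bounds do not match as $\eta\to0$. The rule in Theorem~\ref{thm:k} changes its strata over time and is not claimed to minimize the variance, so $k\ll b$ fixed strata may cost less. Finally, our losses were designed to overfit, and the lower bounds make no claim about the logistic regression problems tested in~\cite{zz}.

\end{document}
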